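# SHARP EX-POST BOUNDS FROM AGGREGATE REVENUES ON THE GREEDY HEURISTIC FOR THE UNCAPACITATED FACILITY LOCATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy heuristic for the $K$-facility location problem calculates the marginal revenue of each of the $n$ sites at each iteration. For every such table of values, we determine the least upper bound on the integer optimum that the table implies. This bound is NP-hard to calculate. Its linear relaxation is within a factor $1+1/e$ of it, measured from the usual reference value, and is never weaker than Thizy's ex-post bound. On a family of instances, it certifies a relative error below $K^{-1/2}$ while Thizy's bound tends to $1/e$. We also show that, on every instance, the total revenues of $(2/\varepsilon)^{O(1/\varepsilon^2)}nK$ sets of sites, possibly of size above $K$, determine within $\varepsilon$ the relative error of the heuristic with respect to the linear relaxation of the problem.

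## 1. INTRODUCTION

The $K$-facility location problem asks for at most $K$ sites, among $n$, from which $m$ demands can be served most profitably. It is NP-hard, and its standard approximation algorithm is the greedy heuristic [10]. Cornuéjols, Fisher and Nemhauser [7] proved that the relative error of the heuristic is below $1/e$, even with respect to the linear relaxation. Thizy [15] replaced this constant by an ex-post bound, a function of the successive greedy increments. In his experiments the bound is often near 30%, whereas the reported errors do not exceed 3%.

Other instance-dependent bounds have been developed for monotone submodular functions. They include the curvature bounds of [6] and the online bound of [11], which rests on the inequalities of Nemhauser and Wolsey [12]. The strongest that we know are the DUAL method of Balkanski, Qian and Singer [2], the dual certificates of Chakrabarty and Cote [4], and the linear programs of Zhang, Tang and Tang [16]. Like Thizy's bound, their general versions use only aggregate values, that is, total revenues of sets of sites.

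This article uses the same kind of information, but exploits the location structure.

- Proposition 1 gives the least upper bound on the integer optimum implied by the marginal revenues that the heuristic calculates. It is attained for *every* table of such values. The result extends to the values calculated in an interchange test or for the total curvature. The proposition also gives the best bound on the linear relaxation among those that ignore how often a column of the table is repeated.
- A linear program whose size does not depend on $m$ strengthens Thizy's bound (Corollary 1). It comes within a factor $1+1/e$ of the best bound for the greedy table, which is NP-hard to calculate (Proposition 2).
- For fixed $\varepsilon>0$, $O(nK)$ further aggregate values give a bound within $\varepsilon$ of the actual relative error, taken with respect to the linear relaxation, on every instance (Proposition 3). In contrast, the submodular bounds of [2, 4, 16] can overestimate this error by almost $1/4$, whatever base sets they use (Section 7).

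All statements of optimality are relative to aggregate information. With the whole revenue matrix one can, of course, solve the linear relaxation itself. An equivalent matrix can even be reconstructed from aggregate values [5], but the number of values used then grows with $m$.

Several tools are borrowed: the canonical representation of [8], aggregation of constraints [18], total unimodularity for two laminar families [14], pipage rounding [1], and iterative adjustment of multipliers [13, 17]. Möbius inversion for coverage functions appears in [5]. For arbitrary collections of sets, even deciding whether given values come from a coverage function is NP-complete [3]. Our contribution is to show that the greedy values determine an aggregated problem, that this problem is exactly the worst case, and that a number of aggregates depending only on $\varepsilon$ suffices to approach the linear relaxation.

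Sections 2 and 3 define the problem and the heuristic. Section 4 derives the relaxation, and Section 5 proves its optimality. Section 6 treats repeated greedy passes. Section 7 compares the bounds on explicit instances, and Section 8 lists open questions.

## 2. PROBLEM FORMULATION

Let $N=\{1,\dots,n\}$, with $n\ge2$ and $1\le K\le n$. The revenues $c_{ij}$ and fixed costs $f_j$ may have any sign. The problem is

$$\max\ \sum_{i=1}^m\sum_{j\in N}c_{ij}x_{ij}-\sum_{j\in N}f_jy_j \tag{1}$$

subject to

$$\sum_{j\in N}x_{ij}=1\quad\text{for all } i, \tag{2}$$

$$0\le x_{ij}\le y_j\le1\quad\text{for all } i,j, \tag{3}$$

$$\sum_{j\in N}y_j\le K, \tag{4}$$

$$y_j\ \text{integer}\quad\text{for all } j. \tag{5}$$

Its optimum is $z^*$, and that of the relaxation (1)–(4) is $z$. As in [15], errors are measured from the reference value
$$z_R=U-KF,\qquad\text{where } U=\sum_i\min_jc_{ij}\ \text{ and }\ F=\max_jf_j .$$
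Put $\bar c_{ij}=c_{ij}-\min_lc_{il}$. The *aggregate revenue* of $S\subseteq N$ and the *marginal revenue* of site $j$ are
$$v(S)=\sum_i\max_{j\in S}\bar c_{ij},\qquad v(\emptyset)=0,\qquad g_j(S)=v(S\cup\{j\})-v(S).$$
We write $y(S)=\sum_{j\in S}y_j$, and $\mathbf 1_S$ for the incidence vector of $S$. Let $Y=\{y\in[0,1]^n:1\le y(N)\le K\}$.

We use the canonical representation [8]. For a nonempty proper subset $Q$ of $N$, called a *level set*, let $\mu(Q)$ be the length of $\{t\ge0:\{j:\bar c_{ij}>t\}=Q\}$, summed over $i$. Then

$$v(S)=\sum_{Q\cap S\ne\emptyset}\mu(Q),\qquad z=U+\max_{y\in Y}\{V(y)-fy\}, \tag{6}$$

where $V(y)=\sum_Q\mu(Q)\min\{1,y(Q)\}$. Indeed,
$$\sum_j\bar c_{ij}x_{ij}=\int_0^\infty\sum_{j:\,\bar c_{ij}>t}x_{ij}\,dt .$$
The integrand is at most $\min\{1,y(\{j:\bar c_{ij}>t\})\}$. Equality holds for all $t$ when demand $i$ is assigned to the sites by decreasing revenue. Restricting (6) to integer $y$ gives $z^*$.

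Conversely, any nonnegative weights $\mu$ and any $U$ arise from an instance. Take one demand for each $Q$, with revenue $\mu(Q)$ on $Q$ and $0$ elsewhere, and one demand with constant revenue $U$.

## 3. THE GREEDY HEURISTIC AND ITS RECORD

**Step 1.** Set $k=1$ and $S_0=\emptyset$.

**Step 2.** Calculate $g_j(S_{k-1})$ for all $j\notin S_{k-1}$. Among these sites, let $j_k$ maximize $g_j(S_{k-1})-f_j$, with ties broken by the smallest index.

**Step 3.** If $k\ge2$ and this maximum is negative, stop with $J^*=S_{k-1}$. Otherwise set $S_k=S_{k-1}\cup\{j_k\}$.

**Step 4.** If $k=K$, stop with $J^*=S_K$. Otherwise increase $k$ by one and return to Step 2.

Let $H$ be the number of executions of Step 2, and $z_G$ the value of $J^*$. Define
$$\rho_k=g_{j_k}(S_{k-1})+F-f_{j_k}\quad(k\le|J^*|),\qquad \rho_k=F\quad(|J^*|<k\le K).$$
An early stop requires $F>0$. Hence all $\rho_k$ are nonnegative and

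$$z_G-z_R=\sum_{k=1}^K\rho_k\ \ge\ v(J^*). \tag{7}$$

The case $\rho_1<F$ is trivial (see Corollary 1). Otherwise $\rho_1\ge\dots\ge\rho_K\ge F$, and Proposition 1 of [15] reads

$$\frac{z-z_G}{z-z_R}\le\beta:=\frac{\rho_K}{\rho_\kappa}\,\sigma,\qquad \sigma=\sum_{k=\kappa}^{K-1}\Big(1-\frac{\rho_{k+1}}{\rho_k}\Big). \tag{8}$$

Here $\kappa$ is the smallest index for which $\sigma\le1$, and $\beta=0$ if $\rho_K=0$.

Throughout, $\mathcal L$ denotes a family of subsets of $N$ that contains $\emptyset$ and is closed under union. Its largest member is $M$. The *record* of $\mathcal L$ consists of $K$, $U$, $f$ and the values $v(S)$ and $g_j(S)$ for $S\in\mathcal L$ and $j\in N$. It contains neither $m$ nor data on individual demands. The heuristic produces the record of the chain
$$\mathcal L_G=\{S_0,\dots,S_{H-1}\}.$$

## 4. A LAGRANGIAN RELAXATION BY CELLS

For $Q\subseteq N$, let $\pi(Q)$ be the union of the members of $\mathcal L$ disjoint from $Q$. Then $\pi(Q)\in\mathcal L$, and for every $S\in\mathcal L$,

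$$Q\cap S=\emptyset\iff S\subseteq\pi(Q). \tag{9}$$

The *cell* of $A\in\mathcal L$ consists of the level sets $Q$ with $\pi(Q)=A$. Define
$$w_A=\sum_{\pi(Q)=A}\mu(Q),\qquad b_{Aj}=\sum_{\pi(Q)=A,\ j\in Q}\mu(Q),\qquad b_A=(b_{Aj})_{j\in N}.$$

**Lemma 1.** The values $v(S)$ and $g_j(S)$ of the record determine the numbers $w_A$ ($A\ne M$) and $b_{Aj}$ ($A\in\mathcal L$), and conversely.

*Proof.* By (6) and (9), for $S\in\mathcal L$,
$$v(M)-v(S)=\sum_{A\supseteq S,\ A\ne M}w_A,\qquad g_j(S)=\sum_{A\supseteq S}b_{Aj}.$$
These systems are triangular and can be solved from the largest sets downward. For the converse, note that $S=\emptyset$ gives $v(M)=\sum_{A\ne M}w_A$. □

The record therefore determines the function
$$\Phi(y)=b_My+\sum_{A\ne M}\min\{w_A,\ b_Ay\}.$$
For the greedy chain it is

$$\Phi(y)=\sum_jg_j(S_{H-1})y_j+\sum_{k=1}^{H-1}\min\Big\{g_{j_k}(S_{k-1}),\ \sum_j\big[g_j(S_{k-1})-g_j(S_k)\big]y_j\Big\}. \tag{10}$$

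The cell of $A$ contributes at most $w_A$ to $V(y)$, and also at most $b_Ay$. Hence

$$V(y)\le\Phi(y)\qquad\text{for all } y\ge0. \tag{11}$$

We obtain three bounds by maximizing $U+\Phi(y)-fy$:

- $B^*$ is the maximum over the integer points of $Y$;
- $B$ is the maximum over $Y$;
- $\bar B$ is the maximum over $\bar Y=\{y\ge0:1\le y(N)\le K\}$.

For the greedy chain, $B$ and $\bar B$ are linear programs with $n+H-1$ variables and $H+1$ constraints besides bounds on the variables.

To describe their Lagrangian form, call $\theta$ a *multiplier* if it assigns a value in $[0,1]$ to each level set, has a constant value $\theta_A$ on each cell, and has $\theta_M=0$. Since $\min\{w,s\}\le\theta_Aw+(1-\theta_A)s$,

$$\Phi(y)\le\sum_Q\mu(Q)\theta(Q)+\sum_jg_j^\theta y_j,\qquad g_j^\theta=\sum_{Q\ni j}\mu(Q)\big(1-\theta(Q)\big). \tag{12}$$

The constant equals $\sum_{A\ne M}\theta_Aw_A$, and $g_j^\theta=\sum_A(1-\theta_A)b_{Aj}$. Both are thus known from the record.

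For $S\in\mathcal L$, the multiplier equal to $1$ when $Q$ meets $S$, and to $0$ otherwise, gives the Nemhauser–Wolsey inequality [12]:

$$\Phi(y)\le v(S)+\sum_jg_j(S)y_j . \tag{13}$$

Along a chain, convex combinations of (13) produce only multipliers that are nonincreasing from one cell to the next. Inequality (12) has no such restriction.

## 5. WORST-CASE ANALYSIS FOR A GIVEN RECORD

A family of sets is *laminar* if any two members are disjoint or nested. Call $\mathcal L$ *admissible* if, for each $A\in\mathcal L$, the condition $\pi(Q)=A$ on $Q\subseteq N$ is equivalent to integer lower and upper bounds on $|Q\cap D|$, for $D$ in some laminar family $\mathcal D_A$. There are three natural cases.

1. **Any chain, in particular $\mathcal L_G$.** If $A'$ follows $A$, the conditions are $|Q\cap A|=0$ and $|Q\cap A'|\ge1$. For $A=M$ only the first is needed.
2. **The interchange family** $\mathcal L_I=\mathcal L_G\cup\{J^*\}\cup\{J^*\setminus\{j\}:j\in J^*\}$. Its record holds the values needed to test all single additions, deletions and exchanges. The cells of $J^*$ and $J^*\setminus\{j\}$ are given by $Q\cap J^*=\emptyset$ and $Q\cap J^*=\{j\}$. For $k<|J^*|$, the cell of $S_{k-1}$ is given by $Q\cap S_{k-1}=\emptyset$, $j_k\in Q$ and $|Q\cap J^*|\ge2$.
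3. **An admissible family with $N$ and all sets $N\setminus\{j\}$ adjoined.** Its record includes the data of the total curvature [6]. Now $\pi(Q)=N$ means $Q=\emptyset$, and $\pi(Q)=N\setminus\{j\}$ means $Q=\{j\}$. Every other cell acquires the condition $|Q|\ge2$.

We first treat one set of sites, then the optimization problem.

**Lemma 2.** Let $\mathcal L$ be admissible. For every instance and every $T\subseteq N$, there is an instance with the same sites and the same record in which $T$ has aggregate revenue $\Phi(\mathbf 1_T)$.

*Proof.* We redistribute the weight within each cell. Fix $A\ne M$ with $w_A>0$, and put $p=b_A/w_A$. Consider the polytope of all $x\in[0,1]^n$ such that $x(D)$ satisfies the bounds of the cell for $D\in\mathcal D_A$, and
$$x(N)\le n-1,\qquad \lfloor p(T)\rfloor\le x(T)\le\lceil p(T)\rceil .$$
It contains $p$, because $p$ is an average of incidence vectors of level sets in the cell.

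The incidence matrix of the union of two laminar families is totally unimodular (Edmonds; see [14, Theorem 41.11]). Applied to $\mathcal D_A\cup\{N\}$ and $\{T\}$, this shows that the polytope has integer vertices. Write $p=\sum_Q\lambda_Q\mathbf 1_Q$ as a convex combination of them. Each such $Q$ has $\pi(Q)=A$ and is a proper subset of $N$. It is nonempty, since $\pi(\emptyset)=M$. Give it the new weight $w_A\lambda_Q$. This preserves $w_A$ and $b_A$.

If $p(T)\le1$, each of these sets meets $T$ at most once, so the weight meeting $T$ is $w_Ap(T)$. If $p(T)\ge1$, all of them meet $T$. In both cases the cell contributes $\min\{w_A,b_A\mathbf 1_T\}$ to the revenue of $T$.

Finally, replace the cell of $M$ by the singletons $\{j\}$, $j\notin M$, with weights $b_{Mj}$. Since $b_{Mj}=0$ for $j\in M$, this preserves $b_M$, and it contributes $b_M\mathbf 1_T$. By Section 2, the new weights and the old $U$ define an instance. By Lemma 1, its record is unchanged. □

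A *copy* of site $j$ is an additional site with the same fixed cost as $j$ and the same marginal revenue at every $S\in\mathcal L$. Its individual revenues may differ from those of $j$.

**Proposition 1.** Consider any instance and the record of a family $\mathcal L$.

(a) We have $z^*\le B^*\le B$ and $z\le B\le\bar B$.

(b) If $\mathcal L$ is admissible, some instance with the same sites and the same record has integer optimum $B^*$. Hence every valid upper bound on $z^*$ calculated from this record is at least $B^*$. If $\mathcal L\supseteq\mathcal L_G$, the heuristic makes the same choices and has the same value on that instance.

(c) The supremum of $z$, over all instances whose record is the given one extended by copies of sites, is $\bar B$.

*Proof.* Part (a) follows from (6) and (11).

For (b), apply Lemma 2 to a set $T$ that attains $B^*$. The new instance has optimum at least $B^*$, and at most $B^*$ by (a). If $\mathcal L\supseteq\mathcal L_G$, then by induction on $k$, Step 2 sees the same values in both instances.

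Part (c) is proved in Appendix 1. □

Bound (8) is a relaxation of Proposition 1.

**Corollary 1.** Let $\mathcal L\supseteq\mathcal L_G$. If $\rho_1<F$, then $z=B=z_G$. If $\rho_1\ge F$ and $z>z_R$, then

$$\frac{z-z_G}{z-z_R}\ \le\ \frac{B-z_G}{B-z_R}\ \le\ \beta . \tag{14}$$

*Proof.* If $\rho_1<F$, all the numbers $g_j(\emptyset)-f_j$ are negative and $J^*=\{j_1\}$. Inequality (13) for $S=\emptyset$, together with $y(N)\ge1$, gives $B\le z_G$.

Now let $\rho_1\ge F$. The first inequality of (14) follows from $z_R\le z_G\le z\le B$. For $k\le H$ and $y\in Y$, (13) gives
$$U+\Phi(y)-fy-z_R\le v(S_{k-1})+\sum_j\big[g_j(S_{k-1})+F-f_j\big]y_j+F\,[K-y(N)].$$
The term $v(S_{k-1})$ and the sites of $S_{k-1}$ together contribute at most $\sum_{l<k}\rho_l$. Every other site has coefficient at most $\rho_k$, and $\rho_k\ge\max\{F,0\}$. Therefore

$$B-z_R\le\sum_{l<k}\rho_l+K\rho_k . \tag{15}$$

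This also holds for $H<k\le K$, since then $\rho_k=\rho_H$. If $\rho_K=0$, take $k=K$ and use (7).

Otherwise combine the inequalities (15) with the weights used in [15]:
$$\lambda_k=0\ \ (k<\kappa),\qquad \lambda_\kappa=\frac{\rho_K}{\rho_\kappa}(1-\sigma),\qquad \lambda_k=\frac{\rho_K}{\rho_k}-\frac{\rho_K}{\rho_{k-1}}\ \ (k>\kappa).$$
They are nonnegative, with $\sum_k\lambda_k=1-\beta$ and $\sum_k\lambda_k\rho_k=\rho_K$.

For $l\ge\kappa$, we have $\rho_l\sum_{k>l}\lambda_k=\rho_l-\rho_K$. For $l<\kappa$, this quantity is $(1-\beta)\rho_l$. It is at most $\rho_l-\rho_K$, because the minimality of $\kappa$ gives $\sigma>\rho_\kappa/\rho_{\kappa-1}$. Thus
$$(1-\beta)(B-z_R)\le K\rho_K+\sum_{l=1}^K(\rho_l-\rho_K)=z_G-z_R.\qquad\square$$

The next result, proved in Appendix 2, limits the loss incurred by using the linear program.

**Proposition 2.** (a) For every $\mathcal L$, we have $B-B^*\le v(M)/e$. For $\mathcal L_G$ and $\mathcal L_I$ it follows that
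$$B-z_R\le(1+1/e)(B^*-z_R).$$

(b) Calculating $B^*$ for $\mathcal L_G$ is NP-hard, even with zero fixed costs and revenues in $\{0,1,3,4\}$.

## 6. WORST-CASE ANALYSIS OF REPEATED GREEDY PASSES

By Proposition 1, a bound better than $B^*$ requires more information. We now show that, for fixed $\varepsilon$, $O(nK)$ aggregate values suffice to approach $z$.

**Proposition 3.** Let $0<\varepsilon\le1$. There is a deterministic algorithm that, given $n$, $K$, $U$ and $f$, evaluates $v$ on $(2/\varepsilon)^{O(1/\varepsilon^2)}nK$ sets, possibly of size above $K$, and returns a number $B_\varepsilon$ with
$$z\le B_\varepsilon\le z+\varepsilon(z-z_R).$$
It uses no other information on the revenues. In particular, if $z>z_R$,

$$\frac{z-z_G}{z-z_R}\ \le\ \frac{B_\varepsilon-z_G}{B_\varepsilon-z_R}\ \le\ \frac{z-z_G}{z-z_R}+\varepsilon . \tag{16}$$

With zero fixed costs, the algorithm also finds a family $\mathcal L$ of $(2/\varepsilon)^{O(1/\varepsilon^2)}$ sets for which $\bar B\le B_\varepsilon$.

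The algorithm makes short greedy passes and discounts the level sets that earlier passes have met often. Its analysis uses the following inequality, proved in Appendix 3. The update is of the lazy projection type [17]. We need a purely multiplicative error, because the total weight of the level sets can be far larger than $z-U$.

**Lemma 3.** Let $L,\omega$ be positive integers, $r=\omega L^2$, and $\varphi(x)=\min\{1,\max\{0,x/L\}\}$. Given $h_1,\dots,h_r\in\{0,1\}$, put $x_t=h_1+\dots+h_t-t/\omega$ and $a=h_1+\dots+h_r$. Then
$$\frac1r\sum_{t=1}^r\Big[\varphi(x_{t-1})+\omega h_t\big(1-\varphi(x_{t-1})\big)\Big]\le\Big(1+\frac3{2L}\Big)\min\Big\{1,\frac a{L^2}\Big\}.$$

*Proof of Proposition 3.* Parts 1–4 assume $f=0$, so that $z_R=U$.

**1. The passes.** Set
$$L=\lceil5/\varepsilon\rceil,\qquad \ell=\lceil K/L\rceil,\qquad \omega=1+\lceil(K-1)/\ell\rceil,\qquad r=\omega L^2 .$$
Then

$$\omega\le L+1,\qquad \omega\ell\le K+2(\ell-1)\le K(1+2/L). \tag{17}$$

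For $t=1,\dots,r$, let $a_{t-1}(Q)$ be the number of indices $s<t$ for which $T_s$ meets $Q$, and put
$$\theta_t(Q)=\varphi\big(a_{t-1}(Q)-(t-1)/\omega\big).$$
The set $T_t$ is obtained by $\ell$ greedy steps from the empty set, for the weights $\mu(Q)(1-\theta_t(Q))$.

**2. Aggregate values suffice.** Suppose that pass $t$ has selected the set $S$ so far. Let $\theta_{t,S}(Q)$ be $1$ if $Q$ meets $S$, and $\theta_t(Q)$ otherwise. The next step needs the numbers $g_j^\theta$ of (12) for $\theta=\theta_{t,S}$.

Let $\mathcal L_{t,S}$ consist of $\emptyset$ and the sets
$$W_I=S\cup\bigcup_{s<t,\ s\notin I}T_s,\qquad I\subseteq\{1,\dots,t-1\},\quad |I|\le2L^2 .$$
It is closed under union, since $W_I\cup W_{I'}=W_{I\cap I'}$. We claim that $\theta_{t,S}$ is a multiplier for this family.

If $Q$ misses some $W_I$, then $Q$ misses $S$, and $a_{t-1}(Q)$ is the least $|I|$ for which $Q$ misses $W_I$. If $Q$ meets every $W_I$, then either $Q$ meets $S$ or $a_{t-1}(Q)>2L^2$. In both cases $\theta_{t,S}(Q)=1$, because $(t-1)/\omega<L^2$. By (9), $\theta_{t,S}(Q)$ is therefore a known function of $\pi(Q)$. It vanishes when $Q$ misses the largest member $W_\emptyset$, which proves the claim.

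The step can thus be carried out from the record of $\mathcal L_{t,S}$. This family has at most $1+(r+1)^{2L^2}=L^{O(L^2)}$ members. By (17) there are $r\ell\le2KL^2$ steps in all. This gives the stated number of evaluations.

**3. Each pass gives a bound.** Let
$$G_t=\sum_{Q\cap T_t\ne\emptyset}\mu(Q)\big(1-\theta_t(Q)\big)$$
be the total gain of pass $t$. Let $\delta_t$ be its last gain, and $S$ the set selected before its last step. Greedy gains are nonincreasing, so $\delta_t\le G_t/\ell$.

For $\theta=\theta_{t,S}$, all the numbers $g_j^\theta$ are at most $\delta_t$. By (12) and Proposition 1(a), applied to $\mathcal L_{t,S}$,
$$z-U\le\bar B-U\le E_t:=\sum_Q\mu(Q)\theta_{t,S}(Q)+K\delta_t .$$
The number $E_t$ is known from the record, and

$$E_t=\sum_Q\mu(Q)\theta_t(Q)+G_t+(K-1)\delta_t\le\sum_Q\mu(Q)\theta_t(Q)+\omega G_t . \tag{18}$$

The algorithm returns $B_\varepsilon=U+\min_tE_t$, with the corresponding family.

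**4. One of these bounds is close to $z$.** Let $y=L^{-2}\sum_t\mathbf 1_{T_t}$. Then $a_r(Q)\le L^2y(Q)$. Average (18) over $t$ and apply Lemma 3 to each $Q$, with $h_t=1$ exactly when $T_t$ meets $Q$. This gives
$$\min_tE_t\le\Big(1+\frac3{2L}\Big)V(y).$$

Put $\alpha=1+2/L$. By (17), $y(N)=\omega\ell\le\alpha K$. Truncating the coordinates of $y/\alpha$ at $1$ does not change $V$. Raising their sum to $1$, if necessary, does not decrease $V$ and yields a point of $Y$. Hence
$$V(y)\le\alpha V(y/\alpha)\le\alpha(z-U).$$
The result follows from $(1+\frac3{2L})(1+\frac2L)\le1+\frac5L\le1+\varepsilon$.

**5. Fixed costs.** We use a reduction like that of [15]. If $F>0$, add $K-1$ dummy sites with zero cost and belonging to no level set. In all cases, add the weight $F-f_j$ to the singleton of each site $j$, dummy or not. Then set $U$ and all fixed costs to zero. The new aggregate revenue is $v(S\cap N)+\sum_{j\in S}(F-f_j)$, so it costs one evaluation of $v$.

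The new objective is nondecreasing in $y$. Its maximum is therefore attained with coordinates summing to $K$, where it equals $V(y)-fy+KF$. If $F>0$, the restrictions of these vectors to $N$ form exactly $Y$. If $F\le0$, they form $\{y\in Y:y(N)=K\}$, which contains an optimum of (6). The new relaxation thus has value $z-z_R$. Apply Parts 1–4 to it and add $z_R$.

Finally, (16) follows from $0\le z_G-z_R\le z-z_R$. □

## 7. VALIDATION OF THE NEW BOUNDS ON EXPLICIT INSTANCES

In the examples, fixed costs and unspecified revenues are zero, and $z_R=0$.

**Example 1.** Let $n=5$ and $K=3$. Two demands have revenues $(3,0,0,0,0)$ and $(0,3,2,2,2)$. Each of sites $3,4,5$ also earns $1$ on a demand of its own.

The heuristic selects $1,2,3$, so $z_G=7$ and $\beta=2/9$. For $T=\{3,4,5\}$, the right-hand sides of (13) along $\mathcal L_G$ are $9$, $12$ and $9$. With $s=y_3+y_4+y_5$, formula (10) gives, for $y\in Y$,
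$$\Phi(y)=3y_1+\min\{3,\,3y_2+2s\}+s .$$
Hence $B=B^*=8$, and the certified error is $1/8$.

**Example 2.** Let $K=q^2$ with $q\ge2$, and put $\gamma=1-1/q$ and $\lambda=\gamma^{q-1}$. Divide sites $1,\dots,K$ into consecutive blocks $s=0,\dots,q-1$ of $q$ sites each. Site $k$ of block $s$ earns $\gamma^s$ on demand $k$.

Add $K$ rival sites. Each earns $\lambda$ on a demand of its own. For each $s\le q-2$, it also earns $\gamma^s-\gamma^{s+1}$ on the last demand of block $s$.

While block $s$ is being selected, each rival has marginal revenue $\gamma^s$. The heuristic therefore selects $1,\dots,K$, and
$$z_G=K(1-\gamma^q),\qquad\beta=\gamma^q .$$
For the set of all rivals, the right-hand side of (13) during block $s$ is at least $K(1-\gamma^s)+K\gamma^s=K$. So the Nemhauser–Wolsey inequalities of $\mathcal L_G$ do not improve on (8), even jointly and with integer $y$.

In (12), take $\theta=1$ on the $q-1$ shared demands, and $\theta=1-\lambda/\rho_k$ on every other demand $k<K$. All the numbers $g_j^\theta$ are at most $\lambda$, so
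$$\bar B\le z_G+(q-1)\lambda=z_G+q\gamma^q .$$
Since $\gamma^q<1/2$, the certified error is below $1/q=K^{-1/2}$. Only values already calculated by the heuristic are used.

**Example 3.** Let $K=2q$ with $q\ge2$, and let $R\ge2K$. There are $q$ groups, each made of $R$ pairs of sites. Each group has a demand on which all its sites earn $1$. Each pair has a demand on which its two sites earn $1$. Number the sites so that the first $q$ lie in distinct groups, and the next $q$ lie in distinct groups and in new pairs. Then $z_G=3q$ and $\beta=1/4$.

The group demands are exactly those whose level sets meet $J^*$ twice. So $\theta=1$ on them and $\theta=0$ elsewhere is a multiplier for $\mathcal L_I$. It gives $B\le q+K=z_G$, which proves that the greedy solution is optimal.

Now take $y_j=1/R$ for every site, so that $y(N)=K$, and let $S\subseteq N$ be arbitrary. A group in which $S$ meets $s$ pairs contributes $4$ to the right-hand side of (13) if $s=0$. Otherwise it contributes $1+s+2(R-s)/R\ge4-2/R$. This has the following consequences.

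- The linear program with *all* the Nemhauser–Wolsey inequalities has value at least $(4-2/R)q$. So does every certificate of [4], since these are feasible solutions of its dual.
- The same lower bound holds for the programs of [16], with any base sets. Their removal terms vanish because $g_j(N\setminus\{j\})=0$. Their slicing constraints are satisfied because, for every $W\subseteq N$,
$$\sum_{j\in W}g_j(S)y_j\le\frac4R\,[v(S\cup W)-v(S)]\le v(S\cup W)-v(S).$$
Indeed, $g_j(S)\le2$, and $g_j(S)>0$ only if the demand of the pair of $j$ is not served by $S$.

The DUAL method [2] returns at least $4q$ for any base sets. If $S$ misses a group, the sites of marginal revenue $2$ jointly add more than $2K$, so all $K$ terms of the method equal $2$. Otherwise $v(S)\ge2q$ and all marginal revenues are $0$ or $1$, so the method gives $\min\{v(S)+K,\,v(N)\}\ge4q$.

TABLE 1. Certified relative errors.

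| Example | Bound (8) | Other bounds | New bound $B$ |
|---|---|---|---|
| 1 | $2/9$ | $2/9$, by (13) on $\mathcal L_G$ | $1/8$, with $\mathcal L_G$ |
| 2 | $(1-1/q)^q\to1/e$ | $(1-1/q)^q$, by (13) on $\mathcal L_G$ | below $K^{-1/2}$, with $\mathcal L_G$ |
| 3 | $1/4$ | at least $\frac{R-2}{4R-2}$, by [2, 4, 16] | $0$, with $\mathcal L_I$ |

## 8. CONCLUSION AND FUTURE DIRECTIONS

Proposition 1 settles what the marginal revenues of the greedy heuristic imply about the largest possible integer optimum. Since Lemma 2 applies to each set separately, the same argument gives the best bound when (4) is an equality or is replaced by a budget constraint. Proposition 3 shows that, for a fixed accuracy, aggregate values determine the linear programming bound with a number of evaluations independent of $m$. Three questions remain.

- We do not know whether the factor $1+1/e$ of Proposition 2 is tight.
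- The constant in Proposition 3 is too large for practical use. We do not know whether a polynomial dependence on $1/\varepsilon$ is possible with aggregate values alone.
- The comparisons of Section 7 concern constructed instances. The gain on data sets such as those of [15] has not been measured.

## APPENDIX 1 - END OF PROOF OF PROPOSITION 1

By the equations of Lemma 1, a copy of $j$ has the same numbers $b_{Aj}$ as $j$. Given a feasible vector of an extended instance, add up the coordinates of each site and its copies. This gives a point of $\bar Y$ with the same value of $\Phi(y)-fy$. By (11), the extended instance satisfies $z\le\bar B$.

Conversely, let $y$ attain $\bar B$, and create $R\ge K$ copies of each site. For $A\ne M$ with $w_A>0$, put $p_j=b_{Aj}/w_A$. Let $C_j$ be a random set of copies of $j$ whose size is $\lfloor Rp_j\rfloor$ or $\lceil Rp_j\rceil$, with mean $Rp_j$, and which is uniform given its size. Each copy of $j$ lies in $C_j$ with probability $p_j$.

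For every $Q$ in the cell of $A$, spread the weight $\mu(Q)$ according to the distribution of $Q\cup C_1\cup\dots\cup C_n$. Keep the cell of $M$, and add the weight $b_{Mj}$ on the singleton of each copy of $j$. No member of $\mathcal L$ contains a copy, so no weight changes cell. The original record is preserved, and each new site is indeed a copy.

Assign $y_j/R$ to each copy of $j$ and $0$ to the original sites. This is feasible. Each level set in the cell of $A\ne M$ receives at least $\sum_jp_jy_j-K/R$. The resulting value is therefore at least $\bar B-Kv(M)/R$, which tends to $\bar B$ as $R\to\infty$. □

## APPENDIX 2 - PROOF OF PROPOSITION 2

(a) We use pipage rounding [1]. Define
$$\Gamma(y)=b_My+\sum_{A\ne M,\ w_A>0}w_A\Big[1-\prod_j\Big(1-\frac{b_{Aj}}{w_A}y_j\Big)\Big].$$
For numbers $t_j\in[0,1]$ with sum $s$,
$$\min\{1,s\}-\frac1e\le1-e^{-s}\le1-\prod_j(1-t_j)\le\min\{1,s\}.$$
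Hence $\Phi-v(M)/e\le\Gamma\le\Phi$ on $Y$.

The function $\Gamma(y)-fy$ is affine in each coordinate. It is convex along any line on which one coordinate increases and another decreases at the same rate.

Start from a point attaining $B$. While two coordinates are fractional, move along such a line to the better endpoint within $[0,1]^n$. This preserves $y(N)$ and makes another coordinate integer. If one fractional coordinate remains, both of its roundings lie in $Y$; take the better one. The function $\Gamma(y)-fy$ never decreases, so $B^*\ge B-v(M)/e$.

For $\mathcal L_G$ and $\mathcal L_I$ we have $M\subseteq J^*$. By (7), $v(M)\le z_G-z_R\le B^*-z_R$.

(b) Deciding whether $3q$ elements can be partitioned by triples from a given list is NP-complete, even if each element lies in at most three triples [9, problem SP2].

Create one demand for each element $i$, an *anchor* site earning $4$ on it, and a *helper* site earning $3$ on it. Create one site for each triple, earning $1$ on each of its three elements. Every site other than an anchor also earns $1$ on a demand of its own. Number the anchors first and set $K=4q$.

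The heuristic first selects all the anchors, so (10) gives
$$\Phi(\mathbf 1_T)=|\{j\in T: j\text{ is not an anchor}\}|+\sum_{i=1}^{3q}\min\Big\{4,\sum_{j\in T}c_{ij}\Big\}.$$
For $|T|\le K$ this is at most $16q$. The helpers and the triples of a partition attain this value.

Conversely, equality requires $4q$ sites that are not anchors, and each inner sum must be at least $4$. These sums total $12q$, so each equals $4$. As an element lies in at most three triples, its helper must belong to $T$, together with exactly one of its triples. Thus $B^*=16q$ if and only if a partition exists. □

## APPENDIX 3 - PROOF OF LEMMA 3

Put $p=1/\omega$, $d=L^2=pr$ and $a'=\min\{a,d\}$. Let $\Psi(x)=\int_0^x\varphi$, and define
$$e_t=\Psi(x_t)-\Psi(x_{t-1})-\varphi(x_{t-1})(h_t-p).$$
We have $x_0=0$, $x_t-x_{t-1}=h_t-p$ and $x_r=a-d$. The left-hand side of the lemma, multiplied by $d$, therefore equals

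$$a-\sum_t\varphi(x_{t-1})(h_t-p)=a-\Psi(a-d)+\sum_te_t . \tag{19}$$

Since $\varphi$ has Lipschitz constant $1/L$, we have $e_t\le(h_t-p)^2/(2L)$. Moreover, $e_t=0$ except in two cases.

- *$h_t=1$ and $x_{t-1}<L$.* If this is the $i$-th index with $h_t=1$, then $x_{t-1}>i-1-d$. So $i\le d+L\le2d$, and there are at most $2a'$ such indices.
- *$h_t=0$ and $x_{t-1}>0$.* Then $t\ge2$, $p(t-1)<a$ and $p(t-1)<d$. There are at most $a'/p$ such indices.

Consequently,
$$\sum_te_t\le\frac{2a'(1-p)^2+a'p}{2L}\le\frac{a'}L .$$

If $a\le d$, then $a-\Psi(a-d)=a'$. If $a>d$, the inequality $\Psi(x)\ge x-L/2$ gives
$$a-\Psi(a-d)\le d+\frac L2=a'\Big(1+\frac1{2L}\Big).$$
In both cases (19) is at most $a'\big(1+\frac3{2L}\big)$. Dividing by $d$ proves the lemma. □
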